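# THE SUBSPACE ASSUMPTION IN POISSON COMPRESSIVE PHASE RETRIEVAL: A LOW-DEGREE LOWER BOUND FOR EVERY MIXING MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage compressive phase retrieval uses a sensing matrix $W\Psi$ whose rows lie in a low-dimensional subspace. We ask whether a better mixing matrix $W$ could remove this restriction under Poisson noise. We take $\Psi$ Gaussian, allow every fixed $W$, and consider estimators that are arbitrary in the photon counts and of polylogarithmic degree in $\Psi$. The signal is a random $k$-sparse vector in $\mathbb C^d$, with $k$ even. We prove two lower bounds, each up to logarithmic factors. For $k\le\sqrt d$, recovery requires either $k^2$ detected photons or $k$ photons from a single $k$-dimensional subspace. At every sparsity, a passive implementation requires $\min(k^2,d)$ incident photons. For complex $\Psi$, both bounds are attained up to logarithmic factors, while exhaustive search needs only $O(k\log(ed/k))$ incident photons.

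***Index Terms*—** Compressive phase retrieval, Poisson noise, low-degree polynomials, lower bounds

## 1. INTRODUCTION

A $k$-sparse signal is determined by about $k$ phaseless measurements, up to logarithmic factors. With independent Gaussian sensing vectors, however, the known efficient and noise-tolerant algorithms use about $k^2$. Bahmani and Romberg [2] and Iwen, Viswanathan and Wang [3] avoid this cost by correlating the sensing vectors. They measure $|W\Psi x|^2$, retrieve the short vector $\Psi x$, and then solve a linear sparse problem. Talegaonkar, Khirwadkar and Rajwade [1] adapt this method to Poisson noise, and list the confinement of all sensing vectors to one subspace as a limitation. When photons are scarce the limitation matters, because a passive projection onto a small random subspace discards most of the light.

There is considerable evidence that $k^2$ is a barrier for *independent* Gaussian sensing vectors. It comes from convex relaxations [4], [5], statistical queries [6], average-case reductions [7], [8], and low-degree tests [9]. Poisson error bounds for independent sensing vectors are given in [10], [11]. None of these results limits what correlated sensing vectors can do, and [2], [3] show that correlations can remove the barrier. Low-degree testing bounds for whole classes of measurements are known for other problems in quantum learning [12]. We are not aware of an earlier quadratic lower bound for sparse phase retrieval that allows an arbitrary $W$.

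**Main Contributions:**

1. For Gaussian $\Psi$, we prove a low-degree estimation lower bound for every fixed $W$. There is no incoherence condition and no limit on the number of detectors. The bound depends only on the singular values of $W$.
2. We deduce that, for these designs and estimators, concentration in a subspace is needed to save *detected* photons beyond logarithmic factors. No choice of $W$ gives such a saving in *incident* photons.
3. For complex $\Psi$, we give examples that match both conclusions up to logarithmic factors, the first for $k\le\sqrt d$ and the second at every sparsity.

## 2. PRELIMINARIES

### 2.1. Measurement model

Let $d\ge4$, let $k$ be even with $2\le k\le d$, and put
$$s\triangleq\min(k,\lfloor\sqrt d\rfloor).$$
The signal $x\in\mathbb C^d$ has a uniformly random support of size $k$. A random half of its nonzero entries are $\pm1/\sqrt k$ and the others are $\pm\mathrm i/\sqrt k$, with independent uniform signs. We estimate $X=xx^H$. A lower bound for this prior is also a worst-case lower bound over complex $k$-sparse unit vectors.

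The $m\times d$ matrix $\Psi$ has i.i.d. $\mathcal N(0,1)$ entries or i.i.d. $\mathcal{CN}(0,1)$ entries. The matrix $W\in\mathbb C^{n\times m}$ is fixed, with nonzero rows $w_i^H$. Both $n$ and $m$ are arbitrary. We observe $\Psi$ and the conditionally independent counts
$$y_i\sim\mathrm{Poisson}(\lambda_i),\qquad \lambda_i=|w_i^Hz|^2,\qquad z=\Psi x.\tag{1}$$
Since $\|x\|=1$ and $x^Tx=0$, for either choice of $\Psi$ the vector $z$ is $\mathcal{CN}(0,I_m)$ and independent of $x$.

Independent sensing vectors correspond to $W\propto I$. The two-stage design of [1], [2] corresponds to a tall Gaussian $W$, on which we may condition.

### 2.2. Photon budgets

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W$, padded with zeros. Define
$$N=\sum_j\sigma_j^2,\qquad N_r=\sum_{j\le r}\sigma_j^2,\qquad T=\mathbb E\|W\Psi\|_{\rm op}^2.$$
Then $N$ is the expected number of detected photons. The quantity $N_r$ is the maximum of $\sum_i\|P_Vw_i\|^2$ over subspaces $V$ of dimension at most $r$, where $P_V$ is the orthogonal projector. Thus $N_r/N$ measures how nearly the sensing vectors $\Psi^Hw_i$ lie in one subspace $\Psi^HV$.

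A passive optical system acts as a contraction. Realizing a sensing matrix $A$ on a unit-norm field therefore takes at least $\|A\|_{\rm op}^2$ incident photons, and we call $T$ the *incident dose*. Testing $W\Psi$ on a coordinate vector, and its adjoint on the top left singular vector of $W$, gives
$$T\ge\max(N,\ d\sigma_1^2).\tag{2}$$

### 2.3. Low-degree estimators

An estimator $\widehat X(y,\Psi)$ has *degree $D$* if, for each $y$, its entries are polynomials of degree at most $D$ in the real and imaginary parts of $\Psi$. Its *risk* is $\mathbb E\|\widehat X-X\|_F^2$. The zero estimator has risk $1$.

This is the framework of Schramm and Wein [13], with unrestricted dependence on $y$ and $W$. It permits any variance stabilizing transform and any first stage that estimates $zz^H$ from $(y,W)$, whatever its running time. By conditioning on auxiliary randomness, our lower bounds also cover added dark counts, read noise and saturation.

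Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. PHOTON REQUIREMENTS FOR ARBITRARY MIXING MATRICES

### 3.1. Performance bounds

**Theorem 1:** *Lower bound for every $W$*

In model (1), for all $n,m,W$ and $D\ge1$, every degree-$D$ estimator satisfies
$$\mathbb E\|\widehat X-X\|_F^2\ \ge\ 1-C(\log s)^2\left(\frac{D^3N_s}{s}+\frac{D^5(N+1)}{s^2}\right).\tag{3}$$

**Corollary 1:** *Detected and incident photons*

Suppose that a degree-$D$ estimator has risk at most $1/2$ in model (1).

(i) If $k\le\sqrt d$ and $N_k\le\theta N$ for some $\theta\in(0,1]$, then
$$N+1\ge\frac{c\,\min(k/\theta,\ k^2)}{D^5(\log k)^2}.$$

(ii) With no restriction on $k/\sqrt d$,
$$T+1\ge\frac{c\,\min(k^2,d)}{D^5(\log s)^2}.$$

Part (i) is (3) with $s=k$. For (ii), inequality (2) gives $N\le T$ and $N_s/s\le\sigma_1^2\le T/s^2$. The bound also reaches polynomially large degrees. If $T\le s^{2-\epsilon}$ for a fixed $\epsilon\in(0,1)$, every estimator of degree at most $s^{\epsilon/6}$ has risk at least $1-o(1)$ as $s\to\infty$.

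### 3.2. Outline of the proof

For general $W$, the posterior of $z$ does not factorize, and it vanishes on a hyperplane for each detected photon. The main step replaces (1) by an experiment with a longer exposure and a suitable background light at each detector. We show that this replacement cannot increase the optimal degree-$D$ risk. The background removes the zeros. With high probability, the new posterior is a controlled reweighting of a strongly log-concave law, which lets us bound its Hermite coefficients.

The comparison is inspired by the less-noisy channel arguments of [14], and the passage to a log-concave law by [15]. We iterate a moment inequality as in [16] and use a hidden-direction Hermite expansion as in [17]. Near-orthonormality under the planted law was used for low-degree estimation in [18]. Complete proofs are in the supplemental material below.

## 4. MATCHING EXAMPLES

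**Theorem 2:** *Upper bounds*

Let $\Psi$ be complex and fix $\eta\in(0,1)$. With constants depending only on $\eta$, risk at most $\eta$ is achieved in each of the following cases.

(a) *Subspace design.* A suitable $W$ with $m=O(k\log^3d)$, $n=O(m)$ and $N=O(k\log^6d)$, using an estimator of degree $O(\log d)$.

(b) *Independent design.* $W=\sqrt{N/m}\,I_m$ with $m\ge3N$ and $N\ge C_\eta\min(k^2,d)\log^3d$, using an estimator of degree $O(\log d)$.

(c) *Exhaustive search.* $W=\sqrt{N/m}\,I_m$ with $m\ge3N$ and $N\ge C_\eta k\log(ed/k)$, using an unrestricted estimator.

These estimators are variants of the two-stage method [2], [3] and of sparse PCA [19]. Their role is to show that Corollary 1 is sharp within the class it concerns.

**Observations.** In (b) and (c), taking $m\ge d$ gives $T\le CN$. Hence the best incident dose over all $W$, at polylogarithmic degree, is $\min(k^2,d)$ up to powers of $\log d$. Independent sensing vectors already attain it. Part (c) shows that this limit is not information-theoretic.

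Corollary 1(i) is sharp in the same sense for every $\theta$. For the value $k^2$, use (b) with $m\ge k/\theta$. For the value $k/\theta$, let $N_a$ be the budget in (a). Adjoin to that design a diagonal block $\sqrt{N'/m'}\,I_{m'}$, with $N'=2N_a/\theta$ and $m'\ge2k/\theta$, and ignore its counts. Then $N_k\le N_a+kN'/m'\le\theta N$.

## 5. DISCUSSION AND FUTURE WORK

For Gaussian $\Psi$, low-degree estimators and $k\le\sqrt d$, the subspace assumption of [1] can be weakened by at most logarithmic factors. A design that succeeds with nearly $k$ detected photons must put an inverse polylogarithmic fraction of its energy in $k$ dimensions. For $k\ge\sqrt d$, sparsity saves at most logarithmic factors in incident dose, since the estimator that attains dose $d\log^3d$ in Theorem 2(b) does not use sparsity.

Theorem 1 is unconditional for the stated class, but it is only evidence about all polynomial-time algorithms. In particular, the exact solution of a convex program involving $\Psi$ need not be a low-degree polynomial. The theorem does not cover adaptive measurements, or designs tailored to the sparsity basis or to the realization of $\Psi$. It also leaves open real signals measured with real $\Psi$, and the sharp tradeoff in Corollary 1(i) for $k>\sqrt d$.

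## SUPPLEMENTAL MATERIAL

### S1. Notation and standard facts

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\langle\cdot,\cdot\rangle$ is the real inner product. Gradients and tensor powers are taken over $\mathbb R$.

Let $\psi$ be the standard Gaussian vector of normalized real coordinates of $\Psi$. Identifying $\mathbb C^m$ with $\mathbb R^{2m}$, we have $\sqrt2z=J_x\psi$ with $J_xJ_x^T=I$. Thus
$$\psi=\sqrt2J_x^Tz+\psi^\perp,\qquad (x,\psi^\perp)\text{ independent of }z.\tag{4}$$
Let $\mathcal P$ be the real vector space of $\mathbb C^{d\times d}$-valued polynomials in $\psi$ of degree at most $D$. We use four facts.

**(F1)** *Gaussian hypercontractivity* [20]. A polynomial $f$ of degree at most $l$ satisfies $\|f\|_{L^q}\le(q-1)^{l/2}\|f\|_{L^2}$ for $q\ge2$. Hence $\|f\|_{L^2}\le3^l\|f\|_{L^1}$. For $1<q\le2$, the degree-$j$ Hermite component of a function $g$ satisfies $\|g^{(j)}\|_{L^2}\le(q-1)^{-j/2}\|g\|_{L^q}$.

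**(F2)** If $g\ge0$, $\mathbb Eg=1$ and $\|g\|_{L^2}\le e^{q/2}$ with $q\ge2$, then $\mathbb E[g\|F\|]\le e\|F\|_{L^q}$. This follows from Hölder's inequality and $\|g\|_{L^{q/(q-1)}}\le\|g\|_{L^2}^{2/q}$.

**(F3)** Let $\mu_0$ have density proportional to $e^{-\|v\|^2/2-\phi(v)}$ with $\phi$ convex. Every vector-valued polynomial $F$ satisfies
$$\|F-\mathbb E_{\mu_0}F\|_{L^q(\mu_0)}\le2\sqrt q\,\|\nabla F\|_{L^q(\mu_0)},\qquad q\ge2.$$
For the standard Gaussian this follows from Pisier's inequality [22]. It transfers to $\mu_0$, which is a 1-Lipschitz image of that Gaussian [21].

**(F4)** For independent Hermitian matrices $Y_i$ with finite exponential moments, $\mathbb E\operatorname{Tr}e^{\sum_iY_i}\le\operatorname{Tr}\exp\big(\sum_i\log\mathbb Ee^{Y_i}\big)$ [23].

### S2. Adding background light

Set
$$\beta=8\log s,\qquad\kappa=1+\beta(D+1),\qquad\Sigma=(I+\kappa W^HW)^{-1},$$
$$\tau_i=w_i^H\Sigma w_i,\qquad b_i=\beta\tau_i.$$
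The *background experiment* has conditionally independent counts
$$\tilde y_i\sim\mathrm{Poisson}\big(\kappa(\lambda_i+b_i)\big).\tag{5}$$

**Lemma 1.** Let $p(z)=Q(z)e^{-a\|Wz\|^2}$, where $0\le a\le\kappa$ and $Q$ is a finite sum of squared moduli of holomorphic polynomials. For all $F\in\mathcal P$ and all $i$,
$$\mathbb E\big[\lambda_i\|F\|^2p\big]\ge\frac{\tau_i}{D+1}\,\mathbb E\big[\|F\|^2p\big].$$

*Proof.* Condition on $(x,\psi^\perp)$. Each entry of $F$ becomes a polynomial of degree at most $D$ in $(z,\bar z)$. Multiplying it by a holomorphic polynomial does not raise its degree in $\bar z$.

The exponential factor changes the law of $z$ to $\mathcal{CN}(0,\Sigma_a)$, where $\Sigma_a=(I+aW^HW)^{-1}\succeq\Sigma$. After a complex-linear change of variables, the law is standard and $\lambda_i=(w_i^H\Sigma_aw_i)|\xi|^2$, where $\xi$ is the first coordinate. Fix the other coordinates. It suffices to prove
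$$\mathbb E|\xi f|^2\ge\mathbb E|f|^2/(D+1)$$
for every polynomial $f(\xi,\bar\xi)$ of degree at most $D$ in $\bar\xi$.

Write $\xi=\sqrt t\,e^{\mathrm i\varphi}$, so that $t$ is exponential and $\varphi$ is uniform. Then $f=\sum_{l\in\mathbb Z}e^{\mathrm il\varphi}t^{|l|/2}f_l(t)$ with $\deg f_l\le D$. Different $l$ are orthogonal on both sides. With $\alpha=|l|$, it remains to show
$$\int_0^\infty t\,|f_l|^2t^\alpha e^{-t}dt\ge\frac1{D+1}\int_0^\infty|f_l|^2t^\alpha e^{-t}dt.$$
Gauss–Laguerre quadrature with $D+1$ nodes has positive weights and evaluates both integrals exactly. Its nodes are the zeros of the Laguerre polynomial $L^{(\alpha)}_{D+1}$, which are positive. The two lowest coefficients of that polynomial show that the reciprocals of the nodes sum to $(D+1)/(\alpha+1)$. Every node is therefore at least $1/(D+1)$. ∎

**Lemma 2.** The optimal degree-$D$ risk in experiment (5) is at most that in experiment (1).

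*Proof.* For $t\in[0,1]$, observe conditionally independent Poisson counts with means $(1-t)\lambda_i$ and $t\kappa(\lambda_i+b_i)$, for all $i$. Let $o$ be the vector of these $2n$ counts, $|o|$ its sum, and $p_o(z)$ its probability given $z$. The optimal risk is
$$R(t)=\sum_o\min_{F\in\mathcal P}\mathbb E\big[\|X-F\|^2p_o\big].$$
We show that $R(1)\le R(0)$.

For $0<t<1$ we have $p_o>0$ almost everywhere. Each minimizer $F_o$ is therefore unique and smooth in $t$. Its residual $E_o=X-F_o$ satisfies
$$\mathbb E[\langle E_o,F\rangle p_o]=0\qquad(F\in\mathcal P).\tag{6}$$
For $\ell=\lambda_i$ or $\ell=\lambda_i+b_i$, define
$$\Delta_o(\ell)=\max_{F\in\mathcal P}\mathbb E\big[(2\langle E_o,F\rangle-\|F\|^2)\,\ell p_o\big].$$

Consider one count, with mean $\alpha\ell$. Let $o^\pm$ be $o$ with that count raised or lowered by one, and give negative counts probability zero. Then $\partial_\alpha p_o=\ell(p_{o^-}-p_o)$. Also, $\ell p_o$ is a constant multiple of $p_{o^+}$, so $F_{o^+}$ is the minimizer for the weight $\ell p_o$. By (6), differentiating the minimizers contributes nothing. The derivative of the risk in $\alpha$ is thus
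$$\sum_o\mathbb E\big[(\|E_{o^+}\|^2-\|E_o\|^2)\,\ell p_o\big]=-\sum_o\Delta_o(\ell).$$
It follows that
$$R'(t)=\sum_{o,i}\big[\Delta_o(\lambda_i)-\kappa\Delta_o(\lambda_i+b_i)\big].\tag{7}$$

To justify differentiating and reindexing the series, note that $\mathbb E[\|E_o\|^2p_o]\le\mathbb P_t(o)$, by comparison with $F=0$. By (4), the function $\mathbb E[\|E_o\|^2\mid z]\,p_o$ is a Gaussian factor times a nonnegative polynomial of degree at most $2D+2|o|$. Facts (F1) and (F2) show that inserting $\ell$ multiplies its expectation by $O(1+|o|)$, with a constant independent of $o$ and $t$. Moreover, $\ell p_{o^-}\le|o|p_o/\alpha$.

All differentiated terms are therefore $O((1+|o|)\mathbb P_t(o))$, locally uniformly on $(0,1)$. Since $\sup_t\mathbb E|o|^2<\infty$, their series converges absolutely and locally uniformly. The series for $R$ converges uniformly on $[0,1]$ and has continuous terms, so $R$ is continuous at the endpoints.

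Finally, expanding the factors $\lambda_i+b_i$ shows that $p_o$ has the form required by Lemma 1, with $a=1-t+t\kappa$. Hence
$$\mathbb E[\|F\|^2(\lambda_i+b_i)p_o]\le\kappa\,\mathbb E[\|F\|^2\lambda_ip_o].$$
By (6), the constant $b_i$ does not affect the linear term in $\Delta_o$. Therefore
$$\Delta_o(\lambda_i+b_i)\ge\max_{F\in\mathcal P}\mathbb E\big[(2\langle E_o,F\rangle-\kappa\|F\|^2)\lambda_ip_o\big]=\Delta_o(\lambda_i)/\kappa.$$
So (7) is nonpositive. ∎

### S3. The posterior in the background experiment

Let $c_0\in(0,1]$ be an absolute constant, to be fixed in S4. Put
$$K=\frac{c_0s}{D^2},\qquad M=\frac K{\log s},\qquad\delta=(\log s)^2\left(\frac{D^3N_s}s+\frac{D^5(N+1)}{s^2}\right).$$
By enlarging the constant in (3), we may assume that $\delta$ is small in terms of $c_0$. Since $\kappa\le CD\log s$, we then have
$$2\le M\le2s,\qquad K\ge1,\qquad512\kappa N_s\le M,\qquad\kappa N\le K^2.\tag{8}$$

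Let $V$ be the span of the eigenvectors of $W^HW$ with eigenvalue above $1/(16\kappa)$, and let $r=\dim V$. Since $16\kappa N_s<s$, we have $r<s$. Consequently,
$$\|WP_V\|^2\le N_s,\qquad r\le16\kappa N_s\le M/32.\tag{9}$$
Define
$$\zeta=\Sigma^{-1/2}z,\qquad u_i=\Sigma^{1/2}w_i/\sqrt{\tau_i},\qquad\Gamma=\tfrac12I+8P_V.$$
The $u_i$ are unit vectors. Given $\tilde y$, the density of $\zeta$ is proportional to
$$e^{-\|\zeta\|^2}\prod_i\big(1+|u_i^H\zeta|^2/\beta\big)^{\tilde y_i}.\tag{10}$$

Call $\tilde y$ *regular* if $|\tilde y|\le K^2$ and $\tilde y=y'+y''$ for nonnegative integer vectors with
$$\sum_iy_i'u_iu_i^H\preceq\beta\Gamma,\qquad|y''|\le M.\tag{11}$$
Let $\mathcal E$ be the event $\|P_V\zeta\|^2\le M$.

**Lemma 3.** With probability at least $1-Cc_0^{-2}\delta$, the vector $\tilde y$ is regular and $\mathcal E$ holds.

*Proof.* Given $z$, generate $\tilde y_i$ as the sum of independent Poisson counts $y_i'$ and $y_i''$, with respective means
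$$\kappa\big(\min(\lambda_i,b_i)+b_i\big)\quad\text{and}\quad\kappa(\lambda_i-b_i)_+.$$
We can couple them so that $y'_i\le\bar y_i$, where the $\bar y_i$ are independent Poisson variables with the deterministic means $2\kappa b_i$.

Put $B_i=\frac12\Gamma^{-1/2}u_iu_i^H\Gamma^{-1/2}$ and $Y=\sum_i\bar y_iB_i$. Then $0\preceq B_i\preceq I$ and $\mathbb EY=\beta\Gamma^{-1}(I-\Sigma)$. Considering $V$ and $V^\perp$ separately gives
$$\|\mathbb EY\|_{\rm op}\le\beta/8,\qquad\operatorname{Tr}\mathbb EY\le2\beta\kappa N.$$
Also, $\log\mathbb Ee^{\bar y_iB_i}=(\mathbb E\bar y_i)(e^{B_i}-I)\preceq2(\mathbb E\bar y_i)B_i$. Markov's inequality for $\operatorname{Tr}(e^Y-I)$, together with (F4), gives
$$\mathbb P(\|Y\|_{\rm op}>\beta/2)\le\frac{\operatorname{Tr}(e^{2\mathbb EY}-I)}{e^{\beta/2}-1}\le\frac{4\beta\kappa Ne^{\beta/4}}{e^{\beta/2}-1}\le\frac{8\beta\kappa N}{s^2}.$$
Outside this event, the matrix inequality in (11) holds.

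Let $w_i^\perp=(I-P_V)w_i$. Then $\tau_i\ge\|w_i^\perp\|^2/2$ and $\lambda_i\le2|w_i^HP_Vz|^2+2|(w_i^\perp)^Hz|^2$. A standard exponential variable $E$ has $\mathbb E(E-\beta/4)_+=s^{-2}$. Hence
$$\mathbb E(\lambda_i-b_i)_+\le2\|P_Vw_i\|^2+2\|w_i^\perp\|^2/s^2.$$
By (9), $\mathbb E|y''|\le2\kappa(N_s+N/s^2)$. In addition,
$$\mathbb E|\tilde y|\le\kappa(1+\beta)N,\qquad\mathbb E\|P_V\zeta\|^2\le r+\kappa N_s\le17\kappa N_s.$$
Apply Markov's inequality to these three variables, at the thresholds $M$, $K^2$ and $M$. ∎

Fix a regular $\tilde y$. Write $\mathbb E_*$ for expectation conditional on $\tilde y$ and $\mathcal E$. Define the symmetric Hermite tensors $h_j$ by
$$\mathbb E_*e^{\langle\omega,\sqrt2z\rangle-\|\omega\|^2/2}=\sum_{j\ge0}\langle h_j,\omega^{\otimes j}\rangle/j!\,.\tag{12}$$

**Lemma 4.** For all $j\ge1$, we have $\|h_j\|\le(Cj\sqrt K)^j$, where $C$ does not depend on $c_0$.

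*Proof.* Choose any decomposition satisfying (11). It serves only to group the factors in (10), and we do not condition on it.

Let $\Pi$ project onto the span of $V$ and the $u_i$ with $\tilde y_i>0$. Its complex rank is at most $r+K^2\le2K^2$. Under $\mathbb E_*$, the vector $(I-\Pi)\zeta$ is standard complex Gaussian on its range and is independent of $v=\Pi\zeta$.

*Step 1: a log-concave reference law.* On the range of $\Pi$, let $\mu_0$ have density proportional to
$$e^{-\|v\|^2-8\|P_Vv\|^2}\prod_i\big(1+|u_i^Hv|^2/\beta\big)^{y_i'}.$$
Up to a constant, its negative logarithm is
$$\tfrac12\|v\|^2+v^H\Big(\Gamma-\beta^{-1}\sum_iy_i'u_iu_i^H\Big)v+\sum_iy_i'\,\chi\big(|u_i^Hv|^2/\beta\big),$$
where $\chi(t)=t-\log(1+t)$ is convex and increasing on $[0,\infty)$. By (11), fact (F3) applies to $\mu_0$. This law is even, so its mean is zero. Write $\mathbb E_0$ for its expectation.

*Step 2: change of measure.* The conditional law of $v$ has density $g/\mathbb E_0g$ with respect to $\mu_0$, where
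$$g=\mathbf 1_{\mathcal E}\,e^{8\|P_Vv\|^2}\prod_i\big(1+|u_i^Hv|^2/\beta\big)^{y_i''}.$$
By (F3) and (9), $\mathbb E_0\|P_Vv\|^2\le16r\le M/2$. Hence $\mathbb E_0g\ge\mu_0(\mathcal E)\ge1/2$.

The product has at most $M$ factors, counted with multiplicity. By (F3), each has $L^{2M}(\mu_0)$ norm at most $1+32M$. Hölder's inequality and (8) give
$$\|g/\mathbb E_0g\|_{L^2(\mu_0)}\le2e^{8M}(33M)^M\le e^{CK}.$$
By (F2), there is a $q$ with $2\le q\le CK$ such that every polynomial $F$ satisfies
$$\mathbb E_*\|F(v)\|\le e\|F\|_{L^q(\mu_0)}.\tag{13}$$

*Step 3: moment tensors.* Let $v'$ be an independent copy of $v$ under $\mu_0$. The real dimension is at most $4K^2$. For $l\ge2$, two applications of (F3) give
$$\|\mathbb E_0v^{\otimes l}\|^2=\mathbb E_0\langle v,v'\rangle^l\le(2\sqrt l)^l\,\mathbb E_0\|v'\|^l\le(8lK)^l.$$
For $l=1$ the left side is zero.

Let $A_l$ be the supremum of $\|\Lambda(v^{\otimes l})\|_{L^q(\mu_0)}$ over linear maps $\Lambda$ into Euclidean spaces with Frobenius norm at most $1$. We may take $\Lambda$ symmetric in its arguments. The gradient of $\Lambda(v^{\otimes l})$ is then $l\Lambda'(v^{\otimes(l-1)})$, where $\Lambda'$ is a reshaping of $\Lambda$ with the same norm. Thus (F3) gives
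$$A_l\le(8lK)^{l/2}+2l\sqrt q\,A_{l-1},\qquad A_0=1.$$
By induction, $A_l\le(Cl\sqrt K)^l$. By (13) and duality,
$$\|\mathbb E_*v^{\otimes l}\|\le e(Cl\sqrt K)^l.\tag{14}$$

*Step 4: Hermite tensors.* Put $\Omega=I-\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$, viewed as a real operator. Then $0\preceq\Omega\preceq I$ and $\operatorname{Tr}\Omega\le2(\kappa N+2K^2)\le6K^2$. Hence $\|\Omega\|\le3K$.

Integrating out $(I-\Pi)\zeta$ shows that (12) equals
$$e^{-\langle\omega,\Omega\omega\rangle/2}\,\mathbb E_*e^{\langle\omega,\sqrt2\Sigma^{1/2}v\rangle}.$$
So $h_j$ is the symmetrization of
$$\sum_{0\le a\le j/2}\binom j{2a}(2a-1)!!\;(-\Omega)^{\otimes a}\otimes\mathbb E_*\big(\sqrt2\Sigma^{1/2}v\big)^{\otimes(j-2a)}.$$
Now use $(2a-1)!!\le j^a$, $\Sigma\preceq I$, inequality (14) and the binomial theorem. ∎

### S4. Proof of Theorem 1

*Overlaps.* For independent signals $x,x'$, put $\rho=|x^Hx'|+|x^Tx'|$. Computing the cross-covariance of $\Psi x$ and $\Psi x'$ row by row gives $\|J_xJ_{x'}^T\|_{\rm op}\le\rho$, for real or complex $\Psi$.

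The size $H$ of the intersection of the two supports is hypergeometric with mean $k^2/d$. Comparison with a binomial gives $\|H\|_{L^q}\le C(k^2/d+q)$. Applying Khintchine's inequality to the signs, we get
$$\|\rho\|_{L^q}\le\frac{C\sqrt{q(k^2/d+q)}}k\le\frac{Cq}s,\qquad q\ge1.\tag{15}$$

Fix a regular $\tilde y$ and condition on $\mathcal E$. This changes only the law of $z$ in (4). Let $L_x$ be the resulting density of $\psi$ given $x$, relative to the standard Gaussian. It is bounded, and its $j$th Hermite tensor is $(J_x^T)^{\otimes j}h_j$. In the rest of this proof, $L^q$ norms of functions of $\psi$ refer to the standard Gaussian. For $j\ge1$, Lemma 4 gives
$$\big|\langle L_x^{(j)},L_{x'}^{(j)}\rangle_{L^2}\big|=\frac{|\langle h_j,(J_xJ_{x'}^T)^{\otimes j}h_j\rangle|}{j!}\le(CjK\rho)^j.\tag{16}$$

*Second moments.* Put $L=\mathbb E_xL_x$. By (15) and (16), $\|L^{(j)}\|_{L^2}^2\le(Cj^2K/s)^j$.

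Let $f$ be a real polynomial of degree at most $D$. For $1\le j\le2D$, apply (F1) to $f^2$ with exponent $1+j/(2D)$, and to $f$ with twice that exponent. This yields
$$\|(f^2)^{(j)}\|_{L^2}\le(2D/j)^{j/2}(1+j/D)^D\|f\|_{L^2}^2\le(2e^2D/j)^{j/2}\|f\|_{L^2}^2.$$
Since $D^2K/s=c_0$,
$$\big|\mathbb E_*f^2-\|f\|_{L^2}^2\big|\le\sum_{j=1}^{2D}\|L^{(j)}\|_{L^2}\|(f^2)^{(j)}\|_{L^2}\le\|f\|_{L^2}^2\sum_{j\ge1}(Cc_0)^{j/2}.$$
For small enough $c_0$, the last sum is at most $1/2$. Summing over real coordinates gives
$$\mathbb E_*\|F\|^2\ge\tfrac12\|F\|_{L^2}^2\qquad(F\in\mathcal P).\tag{17}$$

*Correlation with the signal.* Put $U=\mathbb E_x[XL_x]$, so that $\mathbb E_*\langle F,X\rangle=\langle F,U\rangle_{L^2}$. Since $\langle xx^H,x'x'^H\rangle=|x^Hx'|^2\le\rho^2$, inequalities (15) and (16) give
$$\|U^{(j)}\|_{L^2}^2\le C(j+2)^2s^{-2}(Cc_0)^j,\qquad0\le j\le D.$$
Fix $c_0$ small enough that (17) holds and that $Cc_0\le1/2$ here. Then
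$$|\mathbb E_*\langle F,X\rangle|\le C\|F\|_{L^2}/s.\tag{18}$$

*Conclusion.* By (17) and (18), every $F\in\mathcal P$ satisfies
$$\mathbb E_*\|F-X\|^2\ge1-\frac{2C}s\|F\|_{L^2}+\frac12\|F\|_{L^2}^2\ge1-\frac{2C^2}{s^2}.$$
Average this over regular $\tilde y$, using Lemma 3 and $s^{-2}\le C\delta$. Every degree-$D$ estimator in the background experiment has risk at least $1-C\delta$. Lemma 2 transfers the bound to model (1). ∎

### S5. Proof of Theorem 2

We condition on $x$ throughout.

*Polynomial rounding.* Let $p$ be the least positive integer with $p\equiv1\pmod4$ and $d2^{-p}\le\sqrt\eta/4$. Put $\epsilon=\sqrt\eta/(8p)$. Suppose that a preliminary estimate $S$, of degree at most $2$ in $\Psi$, satisfies one of
$$\max_{j,l}\|k(S_{jl}-X_{jl})\|_{L^{2p}}\le\epsilon,\qquad\big\|\,\|S-X\|_{\rm op}\big\|_{L^{2p}}\le\epsilon.\tag{19}$$

In the first case, take $\widehat X_{jl}=(kS_{jl})^p/k$. The map $t\mapsto t^p$ fixes the possible values $0,\pm1,\pm\mathrm i$ of $kX_{jl}$, and we expand around them. In the second case, take $\widehat X=S^p$ and expand in $X$ and $S-X$. Here $X^p=X$, and every product containing $X$ has rank at most one. In both cases,
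$$\big(\mathbb E\|\widehat X-X\|^2\big)^{1/2}\le(1+\epsilon)^p-1+d\epsilon^p\le\sqrt\eta/2.$$
The degree is at most $2p=O(\log d)$.

*Part (a).* We use [24, Theorem 1.3]. For $n=C_0m$, with $C_0$ a large absolute constant, a standard complex Gaussian $n\times m$ matrix $G$ has the following property with probability $1-O(e^{-cn})$. For all $z$ and all errors $\xi\in\mathbb R^n$, the positive semidefinite least absolute deviations fit $\widehat Z$ to $|Gz|^2+\xi$ satisfies
$$\Delta\triangleq\|\widehat Z-zz^H\|\le\frac Cn\sum_i|\xi_i|.$$

Put $\epsilon_1=c\epsilon$, $m=\lceil kp/\epsilon_1^2\rceil$ and $\gamma=p/(m\epsilon_1^2)$. Fix such a $G$ with $\|G\|_{\rm op}^2\le Cn$, and take $W=\sqrt\gamma\,G$. Then $m=O(kp^3)$ and $N\le C\gamma m^2=O(kp^6)$.

Apply the fit to $y/\gamma$. Given $z$, the Poisson moment bound $\|y_i-\lambda_i\|_{L^q}\le C(\sqrt{q\lambda_i}+q)$ yields
$$\|\Delta\|_{L^q}\le C\big(\|z\|\sqrt{q/\gamma}+q/\gamma\big),\qquad q\ge2.$$
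Let $\hat z\hat z^H$ be a best rank-one approximation of $\widehat Z$. Put $v=\Psi^H\hat z/m$ and $S=vv^H$. Since $S$ does not depend on the phase of $\hat z$, we may assume in the analysis that $z^H\hat z\ge0$. Then
$$\|\hat z-z\|\max(\|z\|,\|\hat z-z\|)\le\sqrt2\,\|\hat z\hat z^H-zz^H\|\le3\Delta.$$
Treating $\|z\|\ge\sqrt{q/\gamma}$ and its complement separately gives $\|\hat z-z\|_{L^q}\le C\sqrt{q/\gamma}$. For $q=8p$, this is at most $C\epsilon_1\sqrt m$.

Given $(z,y)$, the entry $v_j$ is Gaussian with mean $x_jz^H\hat z/m$ and variance at most $\|\hat z\|^2/m^2$. Also, $\big\|\,\|z\|^2/m-1\big\|_{L^{8p}}\le C\sqrt{p/m}$. Therefore
$$\|\sqrt k(v_j-x_j)\|_{L^{4p}}\le C\big(\epsilon_1+\sqrt{kp/m}\big)\le C\epsilon_1.$$
For small enough $c$, this implies the first condition in (19).

*Parts (b) and (c).* Put $\nu=N/m\le1/3$. The counts are independent, and $\mathbb P(y_i=1)=\nu/(1+\nu)^2\ge\nu/2$. So the number $n_1$ of counts equal to one is at least $N/4$, except with probability at most $e^{-N/16}\le\eta/2$. On the exceptional event, output zero.

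Otherwise condition on $y$, and write $g_i^H$ for row $i$ of $\Psi$. The $g_i$ with $y_i=1$ are i.i.d. Their component along $x$ has density proportional to $|t|^2e^{-(1+\nu)|t|^2}$, and their orthogonal component is an independent standard Gaussian. They are thus sub-Gaussian with an absolute constant, and have covariance $I+\frac{1-\nu}{1+\nu}X$. Define
$$S=\frac{1+\nu}{1-\nu}\Big(\frac1{n_1}\sum_{i:\,y_i=1}g_ig_i^H-I\Big).$$
The sub-Gaussian sample covariance bound [25, Sections 4.6–4.7] gives, for every index set $J$ and every $q\ge2$ with $|J|+q\le N$,
$$\big\|\,\|(S-X)_{JJ}\|_{\rm op}\big\|_{L^q}\le C\sqrt{(|J|+q)/N}.\tag{20}$$

Take $q=2p$. Sets with $|J|\le2$ give the first condition in (19) when $N\ge C_\eta k^2\log^3d$. The full index set gives the second when $N\ge C_\eta d\log^3d$. This proves (b).

For (c), let $\hat x$ maximize $v^HSv$ over $k$-sparse unit vectors, and put $\widehat X=\hat x\hat x^H$. Optimality gives
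$$\tfrac12\|\widehat X-X\|^2\le\langle S-X,\widehat X-X\rangle\le2\max_{|J|\le2k}\|(S-X)_{JJ}\|_{\rm op}.$$
There are at most $e^q$ such sets for $q=Ck\log(ed/k)$. By (20), the expected maximum is at most $C\sqrt{k\log(ed/k)/N}$. The risk is therefore at most $\eta$ when $C_\eta$ is large enough. ∎
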